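\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\epsilon{\varepsilon}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\A{\mathcal{A}}
\def\Err{\mathcal{E}}
\def\Probe{\textsc{Probe}}
\def\Hedge{\textsc{Hedge}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\title{Calibration and $\epsilon$-Calibration Have Dual Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Bartlett and Hazan used Blackwell approachability to build a forecaster with $(\ell_1,\epsilon)$-calibration rate $O(1/\sqrt{\epsilon T})$. We determine the optimal rate as a function of both $\epsilon$ and $T$. Reductions in both directions show that $T$ times the optimal expected rate is, up to a factor $O(\log\frac1\epsilon)$ and a constant rescaling of $\epsilon$, the Legendre transform of the minimax error of unrestricted calibration. For large $T$ the optimal expected rate is therefore $\epsilon^{-\kappa+o(1)}/T$, where $\kappa=\gamma/(1-\gamma)$ and $\gamma$ is the exponent of sequential calibration. The positive part of the rate passes through three regimes, and in the last it is $(1+O(\epsilon))/\sqrt{8\pi T}$. Both bounds are attained in time $O(\log\frac1\epsilon)$ per round.
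\end{abstract}

\section{Introduction}

Probability forecasts are usually announced on a fixed grid: a weather service says 30\% or 40\%, and nothing in between. Such a forecaster cannot be perfectly calibrated. If the grid has spacing $\epsilon$ and the chance of rain lies halfway between two grid points, she must accept an average error of $\epsilon/2$. The amount by which her average error after $T$ days exceeds $\epsilon/2$ is her \emph{$(\ell_1,\epsilon)$-calibration rate} $C_T^\epsilon$.

In 2010, Abernethy, Bartlett and Hazan \cite{ABH} proved that approachability and online linear optimization are equivalent. Their application was a forecaster with rate $O(1/\sqrt{\epsilon T})$ and running time $O(\log\frac1\epsilon)$ per round. They describe the rate as optimal, but give no lower bound. The rate is certainly plausible. If each of $1/\epsilon$ grid points is used $\epsilon T$ times and collects noise of order $\sqrt{\epsilon T}$, the total noise is $\sqrt{T/\epsilon}$.

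We show that this noise need not be paid on top of the rounding error. The expected cumulative error can be held below $\epsilon T/2$ plus a quantity that \emph{does not depend on $T$}, and we identify that quantity. Let $V(n)$ be the minimax cumulative calibration error over $n$ rounds when there is no grid. Then the optimal excess over $\epsilon T/2$ is essentially
\[
 \max_{n\le T}\ \{V(n)-\epsilon n\}.
\]
It is known that $V(n)=n^{\gamma+o(1)}$ for a constant $\gamma\in(0.58008,0.60791)$ \cite{Noarov}. Put $\kappa=\gamma/(1-\gamma)$, so that $1.381<\kappa<1.551$. Up to $o(1)$ terms in the exponents, the optimal rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $T\le\epsilon^{-1-\kappa}$ & $\epsilon^{-1-\kappa}\le T\le\epsilon^{-2\kappa}$ & $T\ge\epsilon^{-2\kappa}$\\ \hline
$\E\,C_T^\epsilon$ & $T^{\gamma-1}$ & $\epsilon^{-\kappa}/T$ & $\epsilon^{-\kappa}/T$\\
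$\E\max(C_T^\epsilon,0)$ & $T^{\gamma-1}$ & $\epsilon^{-\kappa}/T$ & $1/\sqrt{8\pi T}$
\end{tabular}
\end{center}
The second row is the distance to the target set in the approachability formulation. For each fixed $\epsilon$, its last entry is exact as $T\to\infty$ up to a factor $1+O(\epsilon)$. The number of grid points thus disappears from the leading term. Appendix~\ref{app:multi} shows that the same happens for any number of outcomes.

The main work is the upper bound. Rounding a good unrestricted forecaster to the grid costs up to $\epsilon/2$ per round, which is the whole budget, and nothing is left to pay for that forecaster's own growing error. Our reduction biases the rounding so as to control the signs of the rounding errors. A binary search then locates errors of opposite signs that can be cancelled against each other, and the cancellations pay for everything else.

\paragraph{Related work}
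Foster and Vohra \cite{FV} showed that calibration is possible against an adversary, and Foster \cite{Foster} derived $\epsilon$-calibration from Blackwell's theorem \cite{Blackwell}. The rate $O(1/\sqrt{\epsilon T})$ is due to Mannor and Stoltz \cite{MS} and to \cite{ABH}. The work closest to ours is that of Gupta and Ramdas \cite{GR}. Using a criterion of Mannor and Perchet \cite{MP}, they prove that the expected positive part is $\Omega(1/\sqrt T)$ for fixed $\epsilon$, with an unspecified dependence on $\epsilon$. They obtain the rate $O(1/(\epsilon T))$ in a different game, where the forecaster names two probabilities and is scored on the better one.

For unrestricted calibration, Qiao and Valiant \cite{QV} showed that the exponent exceeds $1/2$, and Dagan et al.\ \cite{Dagan} that it is below $2/3$. Zhang \cite{Zhang} made the latter bound efficient by adding an approachability correction. Noarov \cite{Noarov} characterized the exponent and attained it efficiently. The first column of our table follows from his theorem by rounding. To our knowledge, the best previous upper bound in the other two columns was $\min\{T^{\gamma-1+o(1)},1/\sqrt{\epsilon T}\}$.

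We borrow several ideas. Randomizing between a positive and a negative error is from \cite{Foster,ABH}, and smooth potentials are standard in approachability \cite{CL}. The erasure of errors of opposite signs, and the stopping argument in Lemma~\ref{lem:stop}, come from \cite{QV,Dagan}. Our search backtracks like the noisy binary search of Feige et al.\ \cite{FRPU}.

\section{Preliminaries}

\subsection{Calibration}

On round $t$ the forecaster chooses a distribution on $[0,1]$. The adversary sees this distribution and everything that happened on earlier rounds, and chooses $y_t\in\{0,1\}$, possibly at random. The forecast $p_t$ is drawn independently of this choice. The signed error at $p$ and the cumulative calibration error are
\[
 R_T(p):=\sum_{t\le T:\ p_t=p}(y_t-p),\qquad \Err_T:=\sum_p|R_T(p)|.
\]
Note that $R_T(0)\ge0\ge R_T(1)$. We write $x^+=\max(x,0)$. The constants in $O(\cdot)$ are absolute.

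\begin{defn}
Let $V(n):=\inf\sup\E\,\Err_n$, where the infimum is over forecasters and the supremum is over adversaries. Its \emph{Legendre transform}, truncated at $T$, is
\[
 V^*_T(\lambda):=\max_{0\le n\le T}\{V(n)-\lambda n\}.
\]
\end{defn}

The next theorem is used only in Section~\ref{sec:rates}, to evaluate our bounds.

\begin{thm}[Noarov \cite{Noarov}]\label{thm:noarov}
There is a constant $\gamma\in(0.58008,0.60791)$ with $V(n)=n^{\gamma+o(1)}$. Expected error $n^{\gamma+o(1)}$ is attained by a forecaster that takes time $O(\log 2t)$ on round $t$.
\end{thm}

We also need two elementary facts. Proofs omitted from the main text are in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:stop}
(1) $V(n)\ge\sqrt n/8$. (2) If a forecaster has $\E\,\Err_n\le w$ against every adversary, then $\E\,\Err_\tau\le2w$ against every adversary and for every stopping time $\tau\le n$.
\end{lem}

\subsection{$\epsilon$-Calibration}

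Throughout, $\epsilon=1/m$ for an integer $m\ge3$. A \emph{grid forecaster} uses only the points $G=\{0,\epsilon,2\epsilon,\dots,1\}$. The definition in \cite{ABH} scores each forecast as its nearest grid point, so this is no restriction.

\begin{defn}
The \emph{$(\ell_1,\epsilon)$-calibration rate} of a grid forecaster is $C_T^\epsilon:=\Err_T/T-\epsilon/2$. Taking infima over grid forecasters and suprema over adversaries, let
\[
 W_T(\epsilon):=\inf\sup\E\,[\Err_T-\epsilon T/2],\qquad W^+_T(\epsilon):=\inf\sup\E\,(\Err_T-\epsilon T/2)^+ .
\]
\end{defn}

Thus $W_T/T$ is the optimal expected rate, and $W_T^+/T$ is the optimal expected $\ell_1$ distance from $R_T/T$ to the $\ell_1$ ball of radius $\epsilon/2$. Rate and distance are identified in \cite{ABH}, but they agree only when the rate is nonnegative. We treat both.

\subsection{Hedging between two errors}

For a parameter $L\ge4m$, let
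\[
 \phi(x):=|x|+Le^{-|x|/L}.
\]
This function is even, $1$-Lipschitz and twice continuously differentiable, with $\phi'(x)=\sgn(x)(1-e^{-|x|/L})$ and $\phi''=(1-|\phi'|)/L$. Over a unit distance $\phi''$ changes by a factor of at most $e^{1/L}\le2$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
 \phi(x+d)\le\phi(x)+\phi'(x)\,d+\frac\epsilon4\,(1-|\phi'(x)|)\qquad\text{for }|d|\le1 .
\end{equation}

Suppose we hold a positive error of size $P\ge0$, to which a forecast $u$ can be charged, and a negative error of size $N\ge0$, to which a forecast $v$ can be charged. Put $g=\phi'(P)$ and $h=\phi'(N)$. A \emph{hedging step} does the following. With probability $h/(g+h)$ it forecasts $u$ and adds $y-u$ to $P$. Otherwise it forecasts $v$ and adds $v-y$ to $N$. If $g=h=0$, it takes the first option.

\begin{lem}\label{lem:hedge}
If $v-u\le\epsilon$, then for either outcome $y$ a hedging step increases $\phi(P)+\phi(N)$ by at most $\epsilon/2$ in expectation.
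\end{lem}
\begin{proof}
The linear terms in \eqref{eq:taylor} contribute $\frac{gh}{g+h}(v-u)\le\frac\epsilon4(g+h)$, or zero if $g=h=0$. The remaining terms contribute at most $\frac\epsilon4(2-g-h)$.
\end{proof}

These probabilities are those of the halfspace oracle in \cite{ABH}, where the linear term is bounded by $\epsilon/2$. We keep the slack in that bound, and it pays for the curvature of $\phi$.

On a hedging step, let $\xi_t$ be the change in $\phi(P)+\phi(N)$ minus its conditional expectation given the past and $y_t$. On other rounds let $\xi_t=0$. We call the martingale $M_T=\sum_{t\le T}\xi_t$ the \emph{hedging noise}.

\begin{defn}
A grid forecaster has \emph{overhead $K$} if, for every $T$ and every adversary,
\[
 \Err_T\le\epsilon T/2+M_T+Z
\]
for some random variable $Z\ge0$ with $\E Z\le K$.
\end{defn}

\begin{lem}\label{lem:overhead}
A forecaster with overhead $K$ satisfies $\E\,\Err_T\le\epsilon T/2+K$ and
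\[
 \E\,(\Err_T-\epsilon T/2)^+\le\sqrt{\frac{(1+2\epsilon)T}{8\pi}}+O(T^{1/4})+2K .
\]
\end{lem}

\section{Duality of Calibration and $\epsilon$-Calibration}

Our main theorem holds for every horizon and every grid.

\begin{thm}\label{thm:dual}
For all $T\ge1$ and $\epsilon=1/m\le1/3$,
\[
 \tfrac17\,V_T^*(4\epsilon)\ \le\ W_T(\epsilon)\ \le\ O\big(\log\tfrac1\epsilon\big)\cdot V_T^*(10^{-4}\epsilon).
\]
\end{thm}

Each inequality comes from a reduction. The first says that a grid forecaster with a small rate at one horizon must be a good forecaster at all earlier times. Later play cannot make up for an early deficit.

\begin{prop}\label{prop:lower}
Suppose that for one value of $T$ a grid forecaster has $\E\,\Err_T\le\epsilon T/2+w$ against every adversary. Then for all $n\le T$ it has $\E\,\Err_n\le7(w+\epsilon n/2)$ against every adversary.
\end{prop}

For the second reduction we are given an $n$-round forecaster $\A$, with arbitrary forecasts in $[0,1]$, whose expected error is at most $\epsilon n/4000$. We fix
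\[
 \beta:=1/500,\qquad H:=\beta\epsilon n,\qquad L:=16H .
\]
The expected error of $\A$ is then at most $H/8$. Lemma~\ref{lem:stop} gives $H^2\ge n=500mH$, so $H\ge500m$ and $L$ is a valid parameter for $\phi$.

Rounding errors are stored in \emph{piles}. A pile is a nonnegative vector indexed by $G$ and labelled positive or negative. Its \emph{mass} is the sum of its entries. The procedure $\Probe(c)$ runs $\A$ and rounds its forecasts with a slight bias toward the grid point $c$. Rounding away from $c$ is then strictly cheaper than the budget $\epsilon/2$. Rounding toward $c$ may be slightly more expensive, but it creates positive errors to the right of $c$ and negative errors to the left. If the procedure halts, it returns a pile of mass at least $3L$ that is either positive and supported on $[c,1]$, or negative and supported on $[0,c]$.

\begin{algorithm}[ht]
\caption{$\Probe(c)$}
\begin{algorithmic}
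\STATE Initialize: a positive pile $a\leftarrow0$ and a negative pile $b\leftarrow0$
\WHILE{both piles have mass less than $3L$}
 \STATE If no \emph{block} is open, open one and start a fresh copy of $\A$
 \STATE Draw a forecast $q_t$ from $\A$
 \STATE Let $p$ be the first grid point on the way from $q_t$ to $c$ (so $p=q_t$ if $q_t\in G$)
 \IF{$|q_t-p|\le(\frac12+\beta)\epsilon$}
  \STATE Forecast $p_t=p$; add $(q_t-p)^+$ to $a(p)$ and $(p-q_t)^+$ to $b(p)$ \quad // \emph{inward round}
 \ELSE
  \STATE Forecast the other grid neighbor $p_t$ of $q_t$ \quad // \emph{outward round}
 \ENDIF
 \STATE Receive $y_t$ and pass it to $\A$
 \STATE Close the block if it has lasted $n$ rounds, or if its forecasts $q_s$ have calibration error at least $H$
\ENDWHILE
\STATE Close any open block and return the pile of mass at least $3L$
\end{algorithmic}
\end{algorithm}

A positive pile on $[c,1]$ and a negative pile on $[0,c+\epsilon]$ can be played against each other by Lemma~\ref{lem:hedge}. For as long as both last, we stay within the budget without consulting $\A$. If one of them runs out, then $\phi(x)-x$ has risen from nearly $0$ to nearly $L$ for that pile, and the true error is lower by the same amount.

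\begin{algorithm}[ht]
\caption{$\Hedge(a,b)$, for a positive pile $a$ and a negative pile $b$}
\begin{algorithmic}
\WHILE{there are $u,v\in G$ with $a(u)\ge1$ and $b(v)\ge1$}
 \STATE Make a hedging step with such $u,v$ and with $P=\|a\|_1$, $N=\|b\|_1$
 \STATE Add $y_t-u$ to $a(u)$, or $v-y_t$ to $b(v)$, according to the option taken
\ENDWHILE
\end{algorithmic}
\end{algorithm}

$\Probe(0)$ can only return a positive pile and $\Probe(1)$ only a negative one, so binary search finds a suitable pair. A fresh search would spend $\log m$ probes on each call to $\Hedge$. Algorithm~\ref{alg:main} keeps the search on a stack and spends only a constant number on average. A stack entry consists of an interval $[i,j]$ with endpoints in $G$, a positive pile on $[i,1]$, and a negative pile on $[0,j]$.

\begin{algorithm}[ht]
\caption{Conversion of a Calibration Alg.\ $\A$ to an $\epsilon$-Calibration Alg.}\label{alg:main}
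\begin{algorithmic}
\LOOP
 \IF{the stack is empty}
  \STATE Run $\Probe(0)$ and $\Probe(1)$, and push $[0,1]$ with the two returned piles
 \ELSIF{the top interval $[i,j]$ has $j=i+\epsilon$}
  \STATE Pop it and run $\Hedge$ on its two piles
 \ELSE
  \STATE Run $\Probe(c)$, where $c$ is a grid point nearest to $(i+j)/2$
  \STATE Run $\Probe(d)$, where $d=j$ if the pile just returned is positive, and $d=i$ otherwise
  \IF{the two returned piles have opposite signs}
   \STATE Push the interval with endpoints $c$ and $d$, with these two piles
  \ELSE
   \STATE Pop $[i,j]$, and run $\Hedge$ on the pile from $\Probe(d)$ and the popped pile of opposite sign
  \ENDIF
 \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:upper}
If $\A$ has $\E\,\Err_n\le\epsilon n/4000$ against every adversary, then Algorithm~\ref{alg:main} has overhead $\epsilon n\log_2\frac1\epsilon$.
\end{prop}

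The algorithm does not need to know $T$. If the piles, their entries of size at least one, and the signed errors of the open block are kept in balanced search trees, then each round takes $O(\log n)$ real-number operations and at most one step of $\A$.

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Proposition~\ref{prop:lower} gives $V(n)\le7W_T(\epsilon)+4\epsilon n$ for all $n\le T$, which is the lower bound.

Rounding each forecast to the nearest grid point increases $\Err_T$ by at most $\epsilon T/2$. Hence
\begin{equation}\label{eq:round}
 W_T(\epsilon)\le W_T^+(\epsilon)\le V(T).
\end{equation}
Let $\lambda=10^{-4}\epsilon$. If $V(T)\ge2\lambda T$, then $V(T)\le2V_T^*(\lambda)$ and we are done. Otherwise let $n\le T$ be the least positive integer with $V(n)<2\lambda n$. Lemma~\ref{lem:stop} shows that $n\ge2$. By minimality,
\[
 V_T^*(\lambda)\ge V(n-1)-\lambda(n-1)\ge\lambda(n-1)\ge\lambda n/2 .
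\]
Since $V(n)<\epsilon n/4000$, Proposition~\ref{prop:upper} gives $W_T(\epsilon)\le\epsilon n\log_2\frac1\epsilon\le2\cdot10^4\,V_T^*(\lambda)\log_2\frac1\epsilon$.
\end{proof}

\section{Optimal Rates via Duality}\label{sec:rates}

\subsection{The Expected Rate}

Recall that $\kappa=\gamma/(1-\gamma)$, so that $1/(1-\gamma)=1+\kappa$.

\begin{thm}\label{thm:rate}
Let $U=\min\{T^\gamma,\epsilon^{-\kappa}\}$. Then $W_T(\epsilon)=U^{1+o(1)}$ as $U\to\infty$. Moreover, there is a forecaster with overhead $\epsilon^{-\kappa+o(1)}$ that runs in time $O(\log\frac1\epsilon)$ per round.
\end{thm}
\begin{proof}
The forecaster of Theorem~\ref{thm:noarov} has expected error at most $\epsilon n/4000$ for some $n=\epsilon^{-1-\kappa+o(1)}$. Using it in Proposition~\ref{prop:upper} proves the second claim. Together with \eqref{eq:round}, this gives $W_T\le U^{1+o(1)}$.

Fix a small $\delta>0$. By Theorem~\ref{thm:noarov} and Lemma~\ref{lem:stop}, there is $c_\delta>0$ with $V(n)\ge c_\delta n^{\gamma-\delta}$ for all $n$. Take $n=\min\{T,\lfloor(c_\delta/(8\epsilon))^{1/(1-\gamma+\delta)}\rfloor\}$. Then $4\epsilon n\le c_\delta n^{\gamma-\delta}/2$, so Theorem~\ref{thm:dual} gives $W_T\ge c_\delta n^{\gamma-\delta}/14$. As $\delta$ is arbitrary, $W_T\ge U^{1-o(1)}$.
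\end{proof}

\subsection{The Distance to the Target Set}

The positive part also sees the fluctuations of $\Err_T$. For an optimal forecaster these are the fluctuations of a single random walk, however fine the grid.

\begin{thm}\label{thm:dist}
We have $W_T(\epsilon)\le W_T^+(\epsilon)\le V(T)$ and
\[
 \sqrt{\frac{(1-\epsilon^2)T}{8\pi}}-O(T^{1/4})\ \le\ W_T^+(\epsilon)\ \le\ \sqrt{\frac{(1+2\epsilon)T}{8\pi}}+O(T^{1/4})+\epsilon^{-\kappa+o(1)},
\]
where the last term does not depend on $T$.
\end{thm}

The proof uses a standard Gaussian approximation, which is also behind Lemma~\ref{lem:overhead}.

\begin{lem}\label{lem:gauss}
Let $\zeta_1,\dots,\zeta_T$ be martingale differences with $|\zeta_t|\le2$. Put $S=\sum_t\zeta_t$ and $Q=\sum_t\zeta_t^2$. For every $\nu\ge0$,
\[
 -\sqrt{\E(\nu-Q)^+}-O(T^{1/4})\ \le\ \E S^+-\sqrt{\frac{\nu}{2\pi}}\ \le\ \sqrt{\E(Q-\nu)^+}+O(T^{1/4}).
\]
\end{lem}

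\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The first claim is \eqref{eq:round}. The upper bound follows from Theorem~\ref{thm:rate} and Lemma~\ref{lem:overhead}.

For the lower bound, let $c$ be a midpoint of two adjacent grid points with $|c-\frac12|\le\epsilon/2$. Draw the $y_t$ independently with mean $c$, and put $\zeta_t=\sgn(c-p_t)(y_t-c)$. Then
\[
 \Err_T\ge\sum_p\sgn(c-p)R_T(p)=\sum_t|c-p_t|+\sum_t\zeta_t\ge\frac{\epsilon T}2+\sum_t\zeta_t .
\]
Here $Q=\sum_t(y_t-c)^2$ is a sum of independent terms with mean $\nu=Tc(1-c)\ge(1-\epsilon^2)T/4$, so $\E|Q-\nu|\le\sqrt T$. Now apply Lemma~\ref{lem:gauss}.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:dist} give the table in the introduction. They also determine the best bound that has the shape of the one in \cite{ABH} and holds for all $T$:
\[
 \sup_T\ \frac{W_T^+(\epsilon)}{\sqrt T}=\epsilon^{-(\kappa-1)/2+o(1)},\qquad 0.190<\frac{\kappa-1}2<0.276 .
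\]
The worst horizon is $T\approx\epsilon^{-1-\kappa}$. The numerical uncertainty comes entirely from $\gamma$, whose value we do not determine.

Gupta and Ramdas \cite[Section 4.6]{GR} conjectured that against independent Bernoulli outcomes the expected distance can be made $O(\mathrm{polylog}(T)/T)$. The lower bound just proved applies equally to their shifted grid, and shows that this is impossible for forecasters confined to the grid.

\subsection{A Simple Algorithm}

The optimal dependence on $T$, including the constant $1/\sqrt{8\pi}$, does not require Theorem~\ref{thm:noarov}. It suffices to change the learning rule in the forecaster of \cite{ABH}. Set $L=4m$. On round $t$, use binary search to find $u\in G$ with $R_{t-1}(u)\ge0\ge R_{t-1}(u+\epsilon)$. Then make a hedging step with $v=u+\epsilon$, $P=R_{t-1}(u)$ and $N=-R_{t-1}(v)$.

\begin{thm}
This forecaster runs in time $O(\log\frac1\epsilon)$ per round and has overhead $4m(m+1)$. In particular, $\E\,C_T^\epsilon\le O(1/(\epsilon^2T))$.
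\end{thm}
\begin{proof}
The search succeeds because $R_{t-1}(0)\ge0\ge R_{t-1}(1)$. The potential $\sum_{p\in G}\phi(R_t(p))$ is at least $\Err_t$ and starts at $(m+1)L$. By Lemma~\ref{lem:hedge} it grows by at most $\epsilon/2+\xi_t$ on round $t$.
\end{proof}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
(1) Let the outcomes be fair coins. Put $s(p)=1$ for $p\le\frac12$ and $s(p)=-1$ otherwise. Then $\Err_n\ge\sum_ts(p_t)(y_t-p_t)\ge S/2$, where $S=\sum_ts(p_t)(2y_t-1)$ is a simple random walk. Since also $\Err_n\ge0$, we get $\E\,\Err_n\ge\E|S|/4$. By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{n/3}$.

(2) Modify the adversary after time $\tau$. If $\sum_pR_\tau(p)^+\ge\Err_\tau/2$, it plays $1$ from then on, so that no signed error decreases. Otherwise it plays $0$, so that none increases. In both cases $\Err_n\ge\Err_\tau/2$.
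\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Follow the given adversary for $n$ rounds. Independently of these rounds, draw $c$ from
\[
 c_1=\epsilon/2,\qquad c_2=3\epsilon/2,\qquad c_3=1-\epsilon/2
\]
with probabilities $\frac37,\frac17,\frac37$. Let the remaining outcomes be independent with mean $c$. Call $p\in G$ \emph{aligned} with $c$ if $(c-p)R_n(p)\ge0$, and set
\[
 s(p)=\sgn(c-p)\ \text{ if $p$ is aligned},\qquad s(p)=\frac{\epsilon}{2(c-p)}\ \text{ otherwise}.
\]
Since $|c-p|\ge\epsilon/2$, we have $|s(p)|\le1$ and $s(p)(c-p)\ge\epsilon/2$ for all $p\in G$. Hence
\begin{equation}\label{eq:test}
 \E\,\Err_T\ge\E\sum_ps(p)R_T(p)\ge\E\sum_ps(p)R_n(p)+\frac{\epsilon(T-n)}2 .
\end{equation}
Fix the first $n$ rounds and a point $p$ with $R_n(p)\ne0$. The ratio $s(p)R_n(p)/|R_n(p)|$ equals $1$ if $p$ is aligned. It is always at least $-1$, and it is at least $-\frac13$ if $|c-p|\ge3\epsilon/2$. Using $R_n(0)\ge0\ge R_n(1)$ and $m\ge3$, we obtain the following lower bounds on the ratio.
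\begin{center}
\begin{tabular}{l|ccc}
 & $c_1$ & $c_2$ & $c_3$\\ \hline
$R_n(p)>0,\ p\le\epsilon$ & $-1$ & $1$ & $1$\\
$R_n(p)>0,\ 2\epsilon\le p<1$ & $-1/3$ & $-1$ & $1$\\
$R_n(p)<0,\ p=\epsilon$ & $1$ & $-1$ & $-1/3$\\
$R_n(p)<0,\ p\ge2\epsilon$ & $1$ & $1$ & $-1$
\end{tabular}
\end{center}
Each row has mean $\frac17$ under the law of $c$. So \eqref{eq:test} gives $\epsilon T/2+w\ge\frac17\E\,\Err_n+\epsilon(T-n)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let the game run forever and examine it after round $T$. At that moment one call to $\Probe$ or $\Hedge$ may be unfinished.

\emph{Step 1: invariants.} A pushed interval is $[0,1]$, or $[c,j]$ with a positive pile from $\Probe(c)$ and a negative pile from $\Probe(j)$, or $[i,c]$ with a positive pile from $\Probe(i)$ and a negative pile from $\Probe(c)$. So every stack entry has piles with the stated supports. An interval of $\ell$ grid cells is followed on the stack by one of at most $\lceil\ell/2\rceil$ cells, and only if $\ell\ge2$. The height is therefore at most $D:=\lceil\log_2m\rceil+1$.

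In a call to $\Hedge$, the positive and negative piles are supported either on $[i,1]$ and $[0,i+\epsilon]$, or on $[d,1]$ and $[0,d]$. So $v-u\le\epsilon$ in every hedging step. No pile enters $\Hedge$ twice, so both piles have mass at least $3L$ when a call begins. Piles stay nonnegative, because $\Hedge$ changes only entries that are at least $1$, and changes them by at most $1$.

\emph{Step 2: decomposition of the error.} On a probe round, $y_t-p_t=(y_t-q_t)+(q_t-p_t)$. Writing $\delta_p$ for the unit vector at $p$, we have
\[
 R_T=\sum_{\text{blocks }B}\ \sum_{t\in B}(y_t-q_t)\delta_{p_t}+\sum_{t\text{ outward}}(q_t-p_t)\delta_{p_t}+\sum_{\text{positive piles}}a-\sum_{\text{negative piles}}b .
\]
The last two sums run over all piles ever created, including those no longer in use, with their contents at time $T$. Let $e_B$ be the calibration error of the forecasts $q_t$ in block $B$. Within a block $p_t$ is a function of $q_t$, so the term of $B$ has $\ell_1$ norm at most $e_B$. An inward round adds $|q_t-p_t|$ to the total mass of the piles. Therefore
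\begin{equation}\label{eq:ledger}
 \Err_T\le\sum_{\text{calls to }\Probe}\Big(\sum_Be_B+\sum_t|q_t-p_t|\Big)+\sum_{\text{calls to }\Hedge}(\text{change in }P+N).
\end{equation}
We refer to each summand as the \emph{cost} of the call.

\emph{Step 3: the errors of $\A$.} For a closed block put $X_B=e_B-H\,\I[e_B<H]$. The error of a block changes by at most $1$ per round, so $|X_B|\le H+1\le2H$. Condition on everything before the block opens. The fresh copy of $\A$ then faces a legal adversary, and the block closes at a stopping time that is at most $n$. By Lemma~\ref{lem:stop}, $\E e_B\le H/4$. By Markov's inequality, $\Pr(e_B<H)\ge\frac34$. Thus $\E X_B\le-H/2$. Using $e^z\le1+z+z^2$ for $|z|\le\frac14$, we get
\[
 \E\exp\big(X_B/(8H)\big)\le1-\tfrac1{16}+\tfrac1{16}=1 .
\]
Let $Z_0\ge0$ be the supremum of the partial sums of the $X_B$, taken in chronological order and padded with zeros if there are finitely many blocks. The maximal inequality for nonnegative supermartingales gives $\Pr(Z_0>x)\le e^{-x/(8H)}$. Hence $\E Z_0\le8H$.

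\emph{Step 4: the cost of a probe.} Consider a call to $\Probe$, finished or not, that has lasted $\tau$ rounds. An outward round has $|q_t-p_t|\le(\frac12-\beta)\epsilon$. Since $(1-4\beta)(\frac12+\beta)\le\frac12-\beta$, an inward round has
\[
 |q_t-p_t|\le(\tfrac12-\beta)\epsilon+4\beta|q_t-p_t| .
\]
The inward rounds put a total mass of at most $6L+1\le7L$ into the two piles. As $28\beta\le\frac1{16}$,
\[
 \sum_t|q_t-p_t|\le(\tfrac12-\beta)\epsilon\tau+L/16 .
\]
A block with $e_B\ge H$ is closed and has $e_B=X_B$. A block with $e_B<H$ either has $n$ rounds or is the last block of the call, so there are at most $\tau/n+1$ such blocks. Each has $e_B=X_B+H$ if it is closed, and $e_B<H$ if it is open. Since $H/n=\beta\epsilon$ and $H=L/16$,
\[
 \sum_Be_B\le\sum_{B\text{ closed}}X_B+\beta\epsilon\tau+L/16 .
\]
The cost of the call is therefore at most $\epsilon\tau/2+L/8+\sum_{B\text{ closed}}X_B$.

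\emph{Step 5: the cost of hedging.} Consider a call to $\Hedge$ that has lasted $\tau$ rounds. By Lemma~\ref{lem:hedge}, $\phi(P)+\phi(N)$ has grown by at most $\epsilon\tau/2+\sum_t\xi_t$. The gap
\[
 \phi(P)+\phi(N)-(P+N)=Le^{-P/L}+Le^{-N/L}
\]
is at most $2e^{-3}L<L/10$ at the start, and is always positive. When the call finishes, one pile has mass below $m+1\le L/2$, so the gap is at least $e^{-1/2}L>3L/5$. A finished call thus costs at most $\epsilon\tau/2+\sum_t\xi_t-L/2$. An unfinished call costs at most $\epsilon\tau/2+\sum_t\xi_t+L/10$.

\emph{Step 6: counting calls.} Suppose $k$ calls to $\Hedge$ have finished. Each completed iteration of the main loop either pushes one entry, or pops one entry and finishes a call to $\Hedge$. So there have been at most $k+D$ pushes, and at most $2k+D+1$ iterations have begun. Each iteration makes at most two probes. Summing the costs in \eqref{eq:ledger},
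\[
 \Err_T\le\frac{\epsilon T}2+M_T+Z_0+(4k+2D+2)\frac L8-k\,\frac L2+\frac L{10}.
\]
The terms in $k$ cancel. We may take $Z=Z_0+(D+1)L/4+L/10$, and then
\[
 \E Z\le(4\lceil\log_2m\rceil+18)H\le\epsilon n\log_2m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use the Skorokhod embedding for martingales \cite[Theorem A.1]{HH}. It lets us assume that $\zeta_t=B_{\tau_t}-B_{\tau_{t-1}}$ for a standard Brownian motion $B$ and stopping times $0=\tau_0\le\tau_1\le\cdots$ with the following properties. Conditionally on the past, $\tau_t-\tau_{t-1}$ has the same mean as $\zeta_t^2$, and its second moment is at most a constant times the mean of $\zeta_t^4$.

Put $\tau=\tau_T$. Then $\tau-Q$ is a sum of $T$ martingale differences with bounded variances, so $\E|\tau-Q|=O(\sqrt T)$. Let $\sigma=\max(\tau,\nu)$. Since $B^+$ is a submartingale and $\sigma$ is integrable,
\[
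 \E B_\tau^+\le\E B_\sigma^+\le\E B_\nu^++\sqrt{\E(B_\sigma-B_\nu)^2}=\E B_\nu^++\sqrt{\E(\tau-\nu)^+}.
\]
The same holds with $\tau$ and $\nu$ exchanged. Finally $\E B_\nu^+=\sqrt{\nu/(2\pi)}$, and replacing $\tau$ by $Q$ under the square roots costs $O(T^{1/4})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overhead}]
The first claim holds because $\E M_T=0$. For the second, let $J=\E(\Err_T-\epsilon T/2)^+$, so that $J\le\E M_T^++K$. A hedging step changes $\phi(P)+\phi(N)$ by at most $|y_t-p_t|$. Hence $|\xi_t|\le2$, which already gives $J\le O(\sqrt T)+K$. It also follows that the variables $\xi_t^2-(y_t-p_t)^2$ are bounded and have nonpositive conditional means. The positive part of their sum therefore has expectation $O(\sqrt T)$.

For $y\in\{0,1\}$ we have $(y-p)^2=p(1-p)+(1-2p)(y-p)$, and so $\sum_t(y_t-p_t)^2\le T/4+\Err_T$. With $Q=\sum_t\xi_t^2$ and $\nu=(1+2\epsilon)T/4$, we obtain
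\[
 \E(Q-\nu)^+\le O(\sqrt T)+J\le O(\sqrt T)+K .
\]
Lemma~\ref{lem:gauss} now gives $\E M_T^+\le\sqrt{\nu/(2\pi)}+O(T^{1/4})+\sqrt K$, and $\sqrt K\le K+1$.
\end{proof}

\section{A generalization to many outcomes}\label{app:multi}

Let each outcome be one of the $k\ge2$ unit vectors of $\mathbb R^k$, and let forecasts lie in the grid $G=\{p\in\Delta_k:mp\in\mathbb Z^k\}$, where $m\ge\lfloor k/2\rfloor$. Now $R_T(p)$ is a vector and $\Err_T=\sum_p\|R_T(p)\|_1$. The role of $\epsilon/2$ is played by the $\ell_1$ covering radius of the grid \cite{Reznik},
\[
 r=\rho_k/m,\qquad\text{where }\rho_k:=2\lfloor k/2\rfloor\lceil k/2\rceil/k .
\]
Mannor and Stoltz \cite{MS} approach this radius at the rate $O(\sqrt{k|G|/T})$. We show that the optimal leading term depends on neither $k$ nor $|G|$. Here we do not claim that the lower-order term is optimal.

\begin{thm}
There is a grid forecaster such that, for all $T$ and all adversaries,
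\[
 \E\Big[\frac{\Err_T}T-r\Big]\le\frac{4mk|G|}T,\qquad \E\Big(\frac{\Err_T}T-r\Big)^+\le\frac1{\sqrt T}+\frac{4mk|G|}T .
\]
Against suitable i.i.d.\ outcomes, every grid forecaster has $\E(\Err_T/T-r)^+\ge c_0/\sqrt T$, where $c_0>0$ is an absolute constant.
\end{thm}

\begin{proof}
\emph{Rounding.} We first strengthen response-satisfiability. We claim that for every $\mu\in\Delta_k$ there is $p\in G$ with
\begin{equation}\label{eq:floor}
 \sum_j\max\{|\mu_j-p_j|,\ \epsilon/4\}\le r .
\end{equation}
Sort the fractional parts of the numbers $m\mu_j$ as $f_1\ge\dots\ge f_k$. Their sum is an integer $h$. Round the first $h$ coordinates up and the others down. The left side of \eqref{eq:floor} is then $F(f)/m$, where
\[
 F(f)=\sum_{j\le h}\max\{1-f_j,\tfrac14\}+\sum_{j>h}\max\{f_j,\tfrac14\}.
\]
Since $F$ is convex, it suffices to bound it at the vertices of the polytope $\{1\ge f_1\ge\dots\ge f_k\ge0,\ \sum_jf_j=h\}$. This polytope is a hyperplane section of a simplex, so its vertices lie on edges of the simplex and have the form $(1,\dots,1,x,\dots,x,0,\dots,0)$. We use the bounds $\max\{4l/9,\ l/2-1/6\}\le\rho_l\le l/2$ for $l\ge2$.

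At a vertex with entries in $\{0,1\}$ we have $F=k/4\le\rho_k$. At any other vertex, some $x\in(0,1)$ occurs $l\ge2$ times, $lx$ is an integer, and
\[
 F=\frac{k-l}4+lx\max\{1-x,\tfrac14\}+l(1-x)\max\{x,\tfrac14\}.
\]
By symmetry assume $x\le\frac12$. If $x\ge\frac14$, the last two terms sum to $2lx(1-x)\le\rho_l$. If $x<\frac14$, they sum to $l(1-x)(x+\frac14)\le3l/8\le\rho_l$. So $F\le(k-l)/4+\rho_l\le\rho_k$, which proves \eqref{eq:floor}.

\emph{Upper bound.} Let $L=4m$, $\Phi_t=\sum_{p,j}\phi(R_t(p)_j)$ and $g_{p,j}=\phi'(R_{t-1}(p)_j)$. By \eqref{eq:taylor}, forecast $p$ and outcome $y$ increase $\Phi$ by at most
\[
 \ell(p,y)=\sum_j\Big(g_{p,j}(y_j-p_j)+\frac\epsilon4(1-|g_{p,j}|)\Big).
\]
This function is affine in $y$, and $\ell(p,\mu)$ is at most the left side of \eqref{eq:floor}. By the minimax theorem, some distribution of $p$ has $\E\,\ell(p,y)\le r$ for every $y$. The forecaster plays it. Then $\Err_T\le\Phi_T\le4mk|G|+rT+M_T$, where $M_T$ is the sum of the centered increments of $\Phi$. These have conditional variance at most $4$, because $|\Phi_t-\Phi_{t-1}|\le2$. Hence $\E M_T^+=\frac12\E|M_T|\le\sqrt T$.

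\emph{Lower bound.} Let $h=\lfloor k/2\rfloor$. Choose nonnegative integers $n_j$ that differ by at most one and sum to $m-h$. Draw the outcomes independently with mean $\mu_j=(n_j+h/k)/m$.

For $p\in G$, the integer vector $z=n-mp$ has sum $-h$. Let $S_p$ index its $h$ smallest entries. Either these entries are all negative, or all the other entries are nonnegative. In both cases $\sum_{j\in S_p}z_j\le-h$. Let $s(p)$ equal $-1$ on $S_p$ and $+1$ elsewhere. Then
\[
 \langle s(p),\mu-p\rangle=-\frac2m\sum_{j\in S_p}\Big(z_j+\frac hk\Big)\ge\frac{2h(k-h)}{km}=r .
\]
Hence $\Err_T\ge rT+Y$, where $Y=\sum_t\langle s(p_t),y_t-\mu\rangle$ is a martingale with increments bounded by $2$. Since $h/k\in[\frac13,\frac12]$, the entries of $\mu$ are within a factor $4$ of each other, and so $\mu(S_p)\in[\frac19,\frac45]$. Each increment therefore has conditional variance at least $32/81$. By Azuma's inequality $\E Y^4=O(T^2)$. H\"older's inequality now gives $\E Y^+=\frac12\E|Y|\ge\frac12(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge c_0\sqrt T$.
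\end{proof}

\end{document}
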